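# HOW MUCH CAN NORMALIZATION IMPROVE AN ASSOCIATED-KERNEL DENSITY ESTIMATOR?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Esstafa, Kokonendji and Ngô compare the mean integrated squared errors of an associated-kernel density estimator and of its normalized version up to an additive $o(1)$. We study how large the gain from normalization can be, over all nonnegative kernels that do not depend on the data. On $[0,1]$, take three linearly independent, positive $C^2$ densities, two of which have a ratio with nonvanishing derivative. The largest of the three errors is at least of order $n^{-4/5}$ for every unnormalized estimator. We prove that it is at least of order $n^{-6/7}$ for every normalized one. An explicit associated kernel attains $n^{-6/7}$ on any $C^3$-bounded family of densities that are eigenfunctions of one nondegenerate second-order operator. In this setting, normalization can therefore improve the optimal rate by the factor $n^{2/35}$, and by no more. When the family contains such a triple, we also find the exact rates on its $C^2$-neighbourhoods. An example on the half-line shows that the gain there can reach the parametric rate.

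*MSC2020 subject classifications:* Primary 62G07, 62G20; secondary 41A36.

*Keywords and phrases:* Asymmetric kernel, lower bound, normalizing constant, positive operator, saturation.

## 1. Introduction

Associated kernels estimate a probability density function (pdf) on a given support by letting the shape of the smoother vary with the target point. The beta and gamma kernels of Chen [3, 4] are the standard examples. The resulting estimate is nonnegative, but its integral usually differs from one. The effect of dividing by this integral was studied by Esstafa, Kokonendji and Somé [8] for discrete data and by Esstafa, Kokonendji and Ngô [7] for continuous data. We use the framework of [7].

**DEFINITION 1.1.** *For a target $x\in\mathbb T\subseteq\mathbb R$ and a bandwidth $h>0$, let $Z_{x,h}$ have pdf $K_{x,h}$ with support $\mathbb S_{x,h}$. This family is a continuous associated kernel if $x\in\mathbb S_{x,h}$ and if $\mathbb E Z_{x,h}\to x$ and $\operatorname{Var}Z_{x,h}\to0$ as $h\to0$.*

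Our lower bounds cover a larger class. Let $\mathcal K$ consist of all Borel functions $(x,y)\mapsto K_x(y)\ge0$ on $\mathbb T^2$ such that
$$m(y)=\int_{\mathbb T}K_x(y)\,dx<\infty\quad\text{for almost every }y.$$
Given an i.i.d. sample $X_1,\dots,X_n$ with pdf $f$, put
$$\widetilde f_n(x)=\frac1n\sum_{i=1}^nK_x(X_i),\qquad C_n=\int_{\mathbb T}\widetilde f_n=\frac1n\sum_{i=1}^nm(X_i),\qquad \widehat f_n=\frac{\widetilde f_n}{C_n},$$
with $\widehat f_n=0$ if $C_n=0$. Writing $\|\cdot\|$ for the $L^2(\mathbb T)$ norm, the two risks are
$$\widetilde R_n(K,f)=\mathbb E\|\widetilde f_n-f\|^2,\qquad \widehat R_n(K,f)=\mathbb E\|\widehat f_n-f\|^2.$$
The following comparison motivates our work, although our proofs do not use it.

**PROPOSITION 1.2.** [7, Proposition 3.9] *Let $\mathbb T$ be compact. Under Assumptions (A0)–(A2) of [7], for each $\varepsilon>0$ one has $\widehat R_n<\widetilde R_n+\varepsilon$ for all large $n$.*

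An inequality of this form holds whenever $\widehat R_n\to0$, so it leaves the size of any gain open. We ask whether a normalized estimator can converge faster than *every* unnormalized one, and by how much. Our answer on $[0,1]$ is summarized below. Each class is assumed to be bounded in $C^2$ and to contain three densities satisfying the nondegeneracy condition (B0) of Section 2. The entries are the exact orders of the worst-case risk of the best kernel.

| Class of densities | Unnormalized | Normalized |
|---|---|---|
| Family of eigenfunctions satisfying (B1) | $n^{-4/5}$ | $n^{-6/7}$ |
| Its $C^2$-neighbourhood of radius $\delta\le1$ | $n^{-4/5}$ | $\delta^{2/5}n^{-4/5}+n^{-6/7}$ |
| Convex class | $n^{-4/5}$ | $n^{-4/5}$ |

The mechanism is as follows. Put $Kf(x)=\int_{\mathbb T}K_x(y)f(y)\,dy$. The unnormalized estimator needs $Kf\approx f$. The normalized one only needs $Kf\approx\lambda_ff$, where the eigenvalue may depend on $f$. With bandwidth $h$, eigenvalues that differ by order $h^2$ can absorb the leading bias. However, positivity of $K$ then forces an error of size $h^2$ on an interval of length $h^2$, near an extremum of a likelihood ratio. The remaining squared bias is of order $h^6$, and balancing it against $1/(nh)$ gives $n^{-6/7}$.

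The closest lower bounds concern particular unnormalized kernels. Bertin and Klutchnikoff [2], Bertin et al. [1] and Ouimet [13] show that beta, Dirichlet and gamma kernels cannot exploit smoothness beyond order two. Our bound for unnormalized estimators is a statistical form of Korovkin's saturation argument [12] and serves as a benchmark.

On the side of corrected estimators, Glad et al. [9] turn an estimate into a density by an additive correction that does not increase the $L^2$ error. Hjort and Glad [10] remove the leading bias on a parametric family by fitting its parameter. Jones et al. [11] study renormalized multiplicative corrections and record how renormalization centres the leading bias term. That centring is also the starting point of our upper bound, but we fit no parameter and use no pilot estimate. To our knowledge, the lower bound for all normalized kernels, the exponent $6/7$ and the kernel attaining it are new.

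Section 2 gives the assumptions and constructs the kernel. Section 3 contains the bounds for both estimators and their comparison. Section 4 treats an example on the half-line, and Section 5 collects the longer proofs.

## 2. Assumptions and settings

Unless stated otherwise, $\mathbb T=[0,1]$. We write $\|g\|_{C^k}=\max_{j\le k}\|g^{(j)}\|_\infty$ and denote Lebesgue measure by $|\cdot|$. The positive constants $c,C$ may depend on the fixed densities, classes and operators under discussion. They never depend on $n$, $h$, $\delta$ or an arbitrary kernel in $\mathcal K$. For a class $\mathcal F$ of pdfs, set
$$\widetilde{\mathcal R}_n(\mathcal F)=\inf_{K\in\mathcal K}\sup_{f\in\mathcal F}\widetilde R_n(K,f),\qquad \widehat{\mathcal R}_n(\mathcal F)=\inf_{K\in\mathcal K}\sup_{f\in\mathcal F}\widehat R_n(K,f).$$
The kernel may thus depend on $n$ and $\mathcal F$, but not on the sample. The minimax risk over all estimators is denoted by $\mathcal R_n(\mathcal F)$.

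The lower bounds use three densities.

**(B0)** The pdfs $f_0,f_1,f_2\in C^2[0,1]$ are strictly positive and linearly independent, and $(f_1/f_0)'$ has no zero in $[0,1]$.

The upper bound $n^{-6/7}$ uses a differential operator, on which no boundary condition is imposed.

**(B1)** The set $\mathcal E$ of pdfs is bounded in $C^3[0,1]$. There is an operator $Lg=a_2g''+a_1g'+a_0g$, with continuous coefficients and $a_2>0$ on $[0,1]$, such that every $g\in\mathcal E$ satisfies $Lg=\nu_gg$ for some $\nu_g\in\mathbb R$.

For $0\le\delta\le1$, let $\mathcal E_\delta$ be the set of pdfs $f\in C^2[0,1]$ such that $\|f-g\|_{C^2}\le\delta$ for some $g\in\mathcal E$. In particular, $\mathcal E_0=\mathcal E$.

Our kernel will satisfy the conditions of [7], with their exponent $\alpha$ equal to one.

**(A1)** For fixed $x$, one has $x\in\mathbb S_{x,h}$, $|\mathbb EZ_{x,h}-x|=O(h)$, $\operatorname{Var}Z_{x,h}=O(h^2)$, $\sup_{\mathbb T}K_{x,h}=O(h^{-1})$ and $\int_{\mathbb T}K_{x,h}^k=O(h^{1-k})$ for $k=2,3$.

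**(A2)** For fixed $y$, one has $\int_{\mathbb T}K_{x,h}(y)\,dx<\infty$ and $\int_{\mathbb T}K_{x,h}^2(y)\,dx=O(h^{-1})$.

**EXAMPLE 2.1.** The following families satisfy (B1) and contain a triple satisfying (B0).

1. *Exponential families.* Let $g_0,T\in C^4[0,1]$ with $g_0>0$ and $T'>0$. Take the pdfs proportional to $g_0e^{\theta T}$, with $\theta$ in a nondegenerate compact interval. They are eigenfunctions, with eigenvalues $\theta^2$, of
$$Lg=g_0\Big(\frac1{T'}\frac{d}{dx}\Big)^2\frac g{g_0}.$$
Any three distinct members satisfy (B0). This covers truncated exponential laws and truncated normal laws with known variance.

2. *Triples with nonvanishing Wronskian.* Let $f_0,f_1,f_2\in C^3[0,1]$ satisfy (B0). Write $u=f_1/f_0$ and $f_2/f_0=\psi(u)$, and suppose that $\psi''$ has no zero. The operator
$$Lg=\frac{f_2}{|\psi''(u)|}\Big(\frac1{u'}\frac d{dx}\Big)^2\frac g{f_0}$$
satisfies $Lf_0=Lf_1=0$ and $Lf_2=\pm f_2$.

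**EXAMPLE 2.2** (*the kernel attached to $L$*). Multiplying $L$ by a positive constant and subtracting a multiple of the identity preserves its eigenfunctions. We therefore assume that $a_2\ge1$ and $\max a_0=0$. Let $A=\max_j\|a_j\|_\infty$ and $0<h\le h_0=1/(128A)$. Define
$$d(x)=\min(x,1-x),\qquad \ell(x)=\tfrac14\min\{h,d(x)\},\qquad I_h=\{x:d(x)\ge64Ah^2\}.$$

For $x\in I_h$, write $\ell=\ell(x)$ and $J=J(x)=2a_2(x)h^2/\ell-\ell/12$. Since $16Ah^2\le\ell\le h/4$,
$$16\ell\le4h\le h^2/\ell\le J\le2Ah^2/\ell\le1/8.\tag{2.1}$$
Let $U$ be uniform on $(-1/2,1/2)$. Independently, let $W$ equal $-\ell$ with probability $J/(J+\ell)$ and $J$ otherwise. Put $\sigma(x)=1$ for $x\le1/2$ and $\sigma(x)=-1$ for $x>1/2$, and set
$$Y_x=x+h^2a_1(x)+\sigma(x)W+\ell U.$$
If $W=-\ell$, then $|Y_x-x|\le2\ell\le d(x)/2$. If $W=J$, then $0\le\sigma(x)(Y_x-x)\le2J\le1/4$. Hence $Y_x\in[0,1]$.

For $x\notin I_h$, let $Y_x$ be uniform on $(0,h^2)$ if $x\le1/2$, and on $(1-h^2,1)$ otherwise. With $Q_x$ denoting the pdf of $Y_x$, define
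$$K_{x,h}=\{1+h^2a_0(x)-h^3\}\,Q_x+h^3\,\mathbb 1_{[0,1]}-h^2a_0(x)\,\mathbb 1_{(1,2]}.\tag{2.2}$$
This is a pdf whose support contains $\mathbb T$, as in [7]. It puts mass $O(h^2)$ outside $\mathbb T$, and none if $a_0\equiv0$. We write $K_h$ for its restriction to $\mathbb T^2$.

Near an endpoint, rare long jumps towards the interior keep the variance of $Y_x$ equal to $2a_2(x)h^2$, down to a distance of order $h^2$ from the boundary. This is what yields (2.5) below.

**PROPOSITION 2.3.** *Formula (2.2) defines an associated kernel satisfying (A1) and (A2) at every point of $(0,1)$. On $\mathbb T^2$,*
$$h^3\le m\le C,\qquad K_{x,h}(y)\le Ch^{-2},\qquad\iint K_{x,h}^2(y)\,dy\,dx\le C/h.\tag{2.3}$$
*Moreover,*
$$\|K_hg-g\|_\infty\le Ch^2\|g\|_{C^2}\qquad(g\in C^2),\tag{2.4}$$
$$\|K_hg-g-h^2Lg\|\le Ch^3\|g\|_{C^3}\qquad(g\in C^3).\tag{2.5}$$

The proof is in Section 5.

## 3. Optimal rates of (non-)normalized estimators

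### 3.1. Unnormalized estimators

We first build Korovkin test functions from three densities. The proof uses a contact-set argument of Alexandrov type.

**LEMMA 3.1.** *Under (B0), there are a compact set $D\subseteq\mathbb T$ with $|D|>0$ and $\inf_Df_0>0$, and bounded functions $\beta_0,\beta_1,\beta_2$ on $D$, such that $p_x=\sum_j\beta_j(x)f_j$ satisfies*
$$p_x(x)=0,\qquad p_x(y)\ge f_0(y)\min\{(y-x)^2,1\}\qquad(x\in D,\ y\in\mathbb T).\tag{3.1}$$

PROOF. Write $u=f_1/f_0$ and $f_2/f_0=\psi(u)$. The function $\psi$ is $C^2$ on $u([0,1])$, and it is not affine by linear independence. Subtract its chord and change the sign if necessary. This gives a function $\chi$ that vanishes at both endpoints and has a negative minimum.

For a small $\varepsilon>0$ and all $|q|\le\varepsilon$, every minimizer of $s\mapsto\chi(s)-\varepsilon s^2-qs$ is interior. Let $\Gamma$ be the compact set of all these minimizers. The Lipschitz function $\chi'(s)-2\varepsilon s$ maps $\Gamma$ onto $[-\varepsilon,\varepsilon]$, so $|\Gamma|>0$. For $s_0\in\Gamma$, minimality gives
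$$\chi(s)-\chi(s_0)-\chi'(s_0)(s-s_0)\ge\varepsilon(s-s_0)^2.$$
Take $D=u^{-1}(\Gamma)$, $s=u(y)$ and $s_0=u(x)$. The left side, multiplied by $f_0(y)/(\varepsilon\min|u'|^2)$, is the required $p_x(y)$. $\square$

The next lemma shows that three approximate eigenfunctions with nearly equal eigenvalues force a large variance.

**LEMMA 3.2.** *Let $f_0,f_1,f_2$ be bounded pdfs on an interval $\mathbb T$ for which the conclusion of Lemma 3.1 holds, and let $b>0$. There are $w_0,c>0$ with the following property. If $H\in\mathcal K$, $0<w\le w_0$, $\lambda_0\ge b$ and*
$$|\lambda_j-\lambda_0|\le w,\qquad\|Hf_j-\lambda_jf_j\|\le w\qquad(j=0,1,2),$$
*then $\iint H_x^2(y)f_0(y)\,dy\,dx\ge cw^{-1/2}$.*

PROOF. Put $e_j=Hf_j-\lambda_jf_j$. By Markov's inequality, $\sum_je_j^2\le6w^2/|D|$ on a set $D'\subseteq D$ of measure at least $|D|/2$.

Fix $x\in D'$. If $w_0$ is small, the measure $H_x(y)f_0(y)\,dy$ has mass $\lambda_0f_0(x)+e_0(x)\ge2c_1$ for a constant $c_1>0$. By (3.1),
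$$\int\min\{(y-x)^2,1\}H_x(y)f_0(y)\,dy\le\sum_j\beta_j(x)\{(\lambda_j-\lambda_0)f_j(x)+e_j(x)\}\le C_1w.$$
Let $t=(C_1w/c_1)^{1/2}$, which is at most one for small $w_0$. The measure gives mass at least $c_1$ to $[x-t,x+t]$. The Cauchy–Schwarz inequality then yields
$$c_1^2\le2t\|f_0\|_\infty\int H_x^2(y)f_0(y)\,dy.$$
Integrating over $D'$ completes the proof. $\square$

**PROPOSITION 3.3.** *Under (B0), $\widetilde{\mathcal R}_n(\{f_0,f_1,f_2\})\ge cn^{-4/5}$ for large $n$. If $\mathcal F$ is bounded in $C^2[0,1]$, then $\widetilde{\mathcal R}_n(\mathcal F)\le Cn^{-4/5}$ for large $n$.*

PROOF. A finite risk decomposes as
$$\widetilde R_n(K,f)=\|Kf-f\|^2+\frac1n\Big\{\iint K_x^2(y)f(y)\,dy\,dx-\|Kf\|^2\Big\}.$$
Suppose that the three risks are at most $w^2=\kappa n^{-4/5}$, with $0<\kappa\le1$. Then $\|Kf_j-f_j\|\le w$ and $\iint K_x^2(y)f_0(y)\,dy\,dx\le\kappa n^{1/5}+C$. Lemma 3.2, with all $\lambda_j=1$, bounds the same integral below by $c\kappa^{-1/4}n^{1/5}$. This is impossible for small fixed $\kappa$ and large $n$.

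For the upper bound, use (2.3) and (2.4) with $Lg=g''$ and $h=n^{-1/5}$. $\square$

### 3.2. Normalized estimators

The estimator $\widehat f_n$ is a ratio, and for a general kernel its denominator need not concentrate or have finite moments. Nevertheless, a small risk always produces a positive linear operator with approximate eigenfunctions. This is proved in Section 5.

**PROPOSITION 3.4.** *Let $f_0,\dots,f_k$ be pdfs on $[0,1]$ with $0<b\le f_j\le B$ and $\|f_0-f_1\|>0$. There are $r_0,C>0$ with the following property. If $n\ge2B$, $K\in\mathcal K$, $0<r\le r_0$ and $\max_j\widehat R_n(K,f_j)\le r$, then some $H\in\mathcal K$ and $\lambda_0,\dots,\lambda_k\in[b/2,B]$ satisfy*
$$\|Hf_j-\lambda_jf_j\|^2\le Cr\quad(0\le j\le k),\qquad\iint H_x^2(y)\,dy\,dx\le Cnr.\tag{3.2}$$

Two strictly positive eigenvectors of a nonnegative matrix have the same eigenvalue. The next lemma is an $L^2$-stable form of Collatz's comparison argument [5] for this fact.

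**LEMMA 3.5.** *Let $f,g$ be strictly positive Lipschitz functions on $[0,1]$. If $H\in\mathcal K$ and $\lambda,\lambda'\in[0,B]$ satisfy $\|Hf-\lambda f\|\le\varepsilon$ and $\|Hg-\lambda'g\|\le\varepsilon$, then*
$$|\lambda-\lambda'|\le C\varepsilon^{2/3},$$
*where $C$ depends only on $f$, $g$ and $B$.*

PROOF. By symmetry, assume that $\eta=\lambda-\lambda'>0$. Let $\rho=\max(f/g)$. The function $q=\rho g-f$ is nonnegative and Lipschitz, and it vanishes at some point $x_*$. Positivity of $H$ gives
$$0\le Hq=\lambda'q-\eta f+e,\qquad\|e\|\le(1+\rho)\varepsilon.$$
Since $\eta\le B$, there is a subinterval of $[0,1]$ of length $c\eta$, containing $x_*$, on which $\lambda'q\le\frac12\eta\min f$. Almost everywhere on it, $e\ge\frac12\eta\min f$. Hence $\eta^3\le C\varepsilon^2$. $\square$

We can now prove the main lower bound.

**THEOREM 3.6.** *Under (B0), put $f_3=(f_0+f_1+f_2)/3$. For all large $n$,*
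$$\widehat{\mathcal R}_n(\{f_0,f_1,f_2\})\ge cn^{-6/7},\qquad\widehat{\mathcal R}_n(\{f_0,f_1,f_2,f_3\})\ge cn^{-4/5}.$$

PROOF. Let $r>0$ bound the risks of some kernel at $f_0,f_1,f_2$. We may assume that $r$ is smaller than any fixed constant. Take $H$ and $\lambda_j$ from Proposition 3.4. Lemma 3.5 gives $|\lambda_j-\lambda_0|\le Cr^{1/3}$, so Lemma 3.2 applies with $w=Cr^{1/3}$. Together with (3.2), it yields
$$cr^{-1/6}\le\iint H_x^2(y)f_0(y)\,dy\,dx\le Cnr.$$
Thus $r\ge cn^{-6/7}$.

If $r$ also bounds the risk at $f_3$, apply Proposition 3.4 to all four densities. By linearity of $H$,
$$\Big\|\sum_{j=0}^2(\lambda_j-\lambda_3)f_j\Big\|\le Cr^{1/2}.$$
Linear independence gives $|\lambda_j-\lambda_3|\le Cr^{1/2}$. Lemma 3.2 now applies with $w=Cr^{1/2}$ and yields $cr^{-1/4}\le Cnr$. $\square$

The kernel (2.2) matches both bounds.

**THEOREM 3.7.** *Let $K_h$ be the kernel of Example 2.2.*

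*(i) If $\mathcal F$ is bounded in $C^2[0,1]$, there are $h_1,C>0$ such that, for $1/n\le h\le h_1$,*
$$\sup_{f\in\mathcal F}\widehat R_n(K_h,f)\le C\Big(h^4+\frac1{nh}\Big).$$

*(ii) If $\mathcal E$ and $L$ satisfy (B1), there are $h_1,C>0$ such that, for $1/n\le h\le h_1$ and $0\le\delta\le1$,*
$$\sup_{f\in\mathcal E_\delta}\widehat R_n(K_h,f)\le C\Big(\delta^2h^4+h^6+\frac1{nh}\Big).$$

PROOF. Let $f$ range over a $C^2$-bounded set of pdfs, and put $\Pi v=v-f\int_0^1v$. Then $\Pi f=0$ and $\|\Pi v\|\le C\|v\|$. For every real $\lambda$,
$$\widetilde f_n-C_nf=\Pi(\widetilde f_n-K_hf)+\Pi(K_hf-\lambda f).$$
By (2.3), the first term has expected squared norm at most $C/(nh)$. On the event $\{C_n\ge1/2\}$, we have $\|\widehat f_n-f\|\le2\|\widetilde f_n-C_nf\|$.

By (2.4), $\mathbb EC_n\ge3/4$ when $h_1$ is small. Since $m\le C$, Hoeffding's inequality gives $\mathbb P(C_n<1/2)\le e^{-cn}$. Also, (2.3) gives $\widehat f_n\le Ch^{-5}\le Cn^5$. The event $\{C_n<1/2\}$ therefore contributes at most $C/n$ to the risk, and
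$$\widehat R_n(K_h,f)\le C\Big(\|K_hf-\lambda f\|^2+\frac1{nh}\Big).$$
Taking $\lambda=1$ proves (i).

For (ii), choose $g\in\mathcal E$ with $v=f-g$ satisfying $\|v\|_{C^2}\le\delta$. The eigenvalue $\nu_g=\int_0^1Lg$ is bounded uniformly over $\mathcal E$. With $\lambda=1+h^2\nu_g$,
$$K_hf-\lambda f=(K_hg-g-h^2Lg)+(K_hv-v)-h^2\nu_gv.$$
By (2.4) and (2.5), this has norm at most $C(h^3+\delta h^2)$. $\square$

### 3.3. Sharp $L^2$-comparison

We first compare the best normalized estimator with the best unnormalized one.

**THEOREM 3.8.** *Let $\mathbb T=[0,1]$.*

*(i) If $\mathcal F$ is bounded in $C^2$ and contains a triple satisfying (B0), then for large $n$,*
$$c\le\widetilde{\mathcal R}_n(\mathcal F)\big/\widehat{\mathcal R}_n(\mathcal F)\le Cn^{2/35}.$$
*If $\mathcal F$ is also convex, both risks are of order $n^{-4/5}$.*

*(ii) If $\mathcal E$ satisfies (B1) and contains a triple satisfying (B0), then, as $n\to\infty$ and uniformly in $\delta\in[0,1]$,*
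$$\widetilde{\mathcal R}_n(\mathcal E_\delta)\asymp n^{-4/5},\qquad\widehat{\mathcal R}_n(\mathcal E_\delta)\asymp\delta^{2/5}n^{-4/5}+n^{-6/7}.$$
*In particular, the factor $n^{2/35}$ is attained at $\delta=0$.*

*(iii) Suppose in (ii) that $\mathcal E$ is bounded in $C^4$, and let $\delta_n\in[0,1]$. Then $\widehat{\mathcal R}_n(\mathcal E_{\delta_n})\asymp\mathcal R_n(\mathcal E_{\delta_n})$ if and only if $\liminf_nn^{1/7}\delta_n>0$.*

The proof is in Section 5. Consider, for instance, an exponential family from Example 2.1 and radii with $n^{-1/7}\le\delta_n\to0$. On the infinite-dimensional classes $\mathcal E_{\delta_n}$, a normalized associated-kernel estimator attains the minimax rate among all estimators, while no unnormalized one does.

We next compare the two estimators built from the *same* kernel, as in Proposition 1.2. The result also bears on the question raised in [7] of why $C_n$ stays near one: in the setting below, accuracy of $\widehat f_n$ forces it to.

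**PROPOSITION 3.9.** *Let $f$ be a strictly positive Lipschitz pdf on $[0,1]$. Let $K\in\mathcal K$ satisfy $\int_0^1K_x(y)\,dy=1$ for all $x$, and $m\le M$. With $r=\widehat R_n(K,f)$,*
$$\mathbb E(C_n-1)^2+\widetilde R_n(K,f)\le C\,(r^{2/3}+r+n^{-1}),$$
*where $C$ depends only on $f$ and $M$. In general, the exponent $2/3$ cannot be increased for either term on the left.*

PROOF. Since $C_n\le M$, we have $\mathbb E\|\widetilde f_n-C_nf\|^2\le M^2r$. With $\lambda=\mathbb EC_n$, Jensen's inequality gives $\|Kf-\lambda f\|^2\le M^2r$. Because $K1=1$, Lemma 3.5 yields $|\lambda-1|\le Cr^{1/3}$. The bound follows from $\operatorname{Var}C_n\le M^2/n$ and
$$\widetilde f_n-f=(\widetilde f_n-C_nf)+(C_n-1)f.$$

For sharpness, take $Lg=g''$, $f(x)=e^x/(e-1)$ and $h=n^{-1/7}$. The kernel (2.2) meets the hypotheses with a fixed $M$, and $r\le Cn^{-6/7}$ by Theorem 3.7. By (2.5), $\|K_hf-(1+h^2)f\|\le Ch^3$. Both terms on the left are therefore at least $ch^4=cn^{-4/7}$ for large $n$. $\square$

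## 4. An illustration on the half-line

Lemma 3.5 uses a point at which a likelihood ratio attains its maximum. On an unbounded support there may be no such point, and the barrier $n^{-6/7}$ can fail.

**PROPOSITION 4.1.** *Let $\mathbb T=[0,\infty)$ and $\mathcal F=\{x\mapsto\theta e^{-\theta x}:1\le\theta\le3\}$. Then $\widetilde{\mathcal R}_n(\mathcal F)\ge cn^{-4/5}$ for large $n$. However, the associated kernel $K_{x,h}(y)=h^{-1}e^{-(y-x)/h}\mathbb 1_{\{y\ge x\}}$ satisfies*
$$\sup_{f\in\mathcal F}\widehat R_n(K_h,f)\le\frac C{nh}\qquad(0<h\le1,\ n\ge3).$$
*Thus a fixed bandwidth gives the parametric rate.*

PROOF. Take $f_j(y)=(j+1)e^{-(j+1)y}$ for $j=0,1,2$. Then (3.1) holds with $D=[0,1]$ and $p_x(y)=e^4e^{-y}(e^{-y}-e^{-x})^2$. The lower-bound proof of Proposition 3.3 applies unchanged.

For the upper bound, $m(y)=1-e^{-y/h}$ and $K_hf=f/(1+\theta h)$. Hence $\widetilde f_n-C_nf$ is an average of centred i.i.d. terms, and
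$$\mathbb E\|\widetilde f_n-C_nf\|^2\le\frac2n\Big(\frac1{2h}+\|f\|^2\Big)\le\frac C{nh}.$$
This controls the risk on $\{C_n\ge1/8\}$. Since $\mathbb EC_n\ge1/4$, the complementary event has probability at most $e^{-n/32}$ by Hoeffding's inequality. With $V=\max(X_1,X_2,X_3)$,
$$\|\widehat f_n\|^2\le\|\widehat f_n\|_\infty\le\frac1{hC_n}\le\frac n{h(1-e^{-V})}.$$
The bound $\mathbb P(V\le v)\le27v^3$ gives $\mathbb E(1-e^{-V})^{-2}\le C$. By the Cauchy–Schwarz inequality, the complementary event contributes at most $C(n/h)e^{-n/64}\le C/(nh)$. $\square$

## 5. Proofs of Propositions 2.3 and 3.4 and of Theorem 3.8

PROOF OF PROPOSITION 2.3. *Moments.* For $x\in I_h$, we have $\mathbb EW=0$ and $\mathbb EW^2=\ell J$. Using (2.1),
$$\mathbb EY_x-x=h^2a_1(x),\qquad\operatorname{Var}Y_x=2h^2a_2(x),\qquad\mathbb E|Y_x-x|^3\le8\ell^3+8J^2\ell\le\frac{Ch^4}\ell.\tag{5.1}$$
For $x\notin I_h$, we have $|Y_x-x|\le Ch^2$. The last two components of (2.2) have total mass $O(h^2)$ and bounded support. Thus $\mathbb E(Z_{x,h}-x)^2\le Ch^2$ uniformly in $x$. This gives Definition 1.1 and the moment conditions in (A1).

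*Size of the kernel.* For $x\in I_h$,
$$Q_x(y)\le\frac{\mathbb 1\{|y-x|\le2\ell(x)\}}{\ell(x)}+\frac{\mathbb 1\{|y-x|\le2J(x)\}}{J(x)}.\tag{5.2}$$
The function $\ell$ is $1/4$-Lipschitz. Where the first term is nonzero, we therefore have $\frac23\ell(y)\le\ell(x)\le2\ell(y)$, so its integral in $x$ is at most $12$.

The second term is at most $1/(4h)$. It vanishes unless $d(x)<h$ or $|x-y|\le16Ah$, so its integral in $x$ is bounded. The set $I_h^c$ has measure $128Ah^2$, and $Q_x\le h^{-2}$ there. Together with the uniform component of (2.2), these facts give $h^3\le m\le C$ and $K_{x,h}\le Ch^{-2}$. Since $\int_0^1K_{x,h}(y)\,dy\le1$,
$$\iint K_{x,h}^2(y)\,dy\,dx\le\int_0^1\sup_{y\in\mathbb T}K_{x,h}(y)\,dx\le C+2\int_{I_h}\frac{dx}{\ell(x)}\le\frac Ch.$$
This proves (2.3).

For fixed $x\in(0,1)$ and small $h$, we have $x\in I_h$ and $\ell(x)=h/4$. Hence $\sup_yK_{x,h}(y)\le C/h$, which gives the rest of (A1). For fixed $y\in(0,1)$ and $h<d(y)$, the densities $Q_x$ with $x\notin I_h$ vanish at $y$, and the bounds following (5.2) give $\sup_xK_{x,h}(y)\le C/h$. Since $m\le C$, (A2) follows.

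*Bias.* We have
$$K_hg(x)=\{1+h^2a_0(x)-h^3\}\,\mathbb Eg(Y_x)+h^3\int_0^1g.$$
Taylor's formula and the moment bounds give (2.4). If $\|g\|_{C^3}\le1$, then (5.1) and $h^3\le h^4/\ell$ give
$$|K_hg-g-h^2Lg|\le Ch^4/\ell\quad\text{on }I_h.$$
On $I_h^c$, the same quantity is at most $Ch^2$ by (2.4). Consequently,
$$\|K_hg-g-h^2Lg\|^2\le Ch^8\Big(h^{-2}+\int_{h^2}^\infty\frac{dx}{x^2}\Big)+Ch^4|I_h^c|\le Ch^6.\qquad\square$$

PROOF OF PROPOSITION 3.4. We remove the random denominator by the classical Laplace representation of negative moments; see Cressie et al. [6]. Set
$$S=\sum_{i=1}^nm(X_i),\qquad\Phi(t)=n\int_0^1(1-e^{-tm(y)})\,dy.$$
We use $(1-B/n)^n\ge e^{-2B}$, which holds because $n\ge2B\ge2$.

*Choice of a scale.* The function $\Phi$ is continuous and nondecreasing, with $\Phi(0)=0$ and limit $n|\{m>0\}|$ at infinity. If this limit were at most one, then $S=0$ with probability at least $e^{-2B}$ under $f_0$. This would give $r\ge e^{-2B}\|f_0\|^2\ge e^{-2B}$. For $r_0<e^{-2B}$, there is therefore $\tau>0$ with $\Phi(\tau)=1$. For $0<t\le\tau$,
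$$1\ge z_j(t):=\int_0^1e^{-tm}f_j\ge1-B/n.\tag{5.3}$$

*Tilted second moments.* Put $\xi_j(x,y)=K_x(y)-m(y)f_j(x)$. Then $\sum_i\xi_j(\cdot,X_i)=S(\widehat f_n-f_j)$ almost everywhere, including when $S=0$. Define
$$G_j(t)=\mathbb E_{f_j}\Big[e^{-tS}\Big\|\sum_i\xi_j(\cdot,X_i)\Big\|^2\Big].$$
This function is nonincreasing, and $\int_0^\infty tS^2e^{-tS}\,dt=\mathbb 1_{\{S>0\}}$. Therefore $G_j$ is finite on $(0,\infty)$, and
$$\int_0^\infty tG_j(t)\,dt\le r,\qquad\tau^2G_j(\tau)\le2r.\tag{5.4}$$

The weight $e^{-tS}$ factorizes. After tilting by it, the observations are still i.i.d., with pdf $e^{-tm}f_j/z_j(t)$. A sum of i.i.d. real variables is square integrable only if its summands are, so for almost every $x$ we may expand the square. This gives
$$\begin{aligned}G_j(t)={}&nz_j(t)^{n-1}\iint\xi_j^2(x,y)e^{-tm(y)}f_j(y)\,dy\,dx\\&+n(n-1)z_j(t)^{n-2}\Big\|\int\xi_j(\cdot,y)e^{-tm(y)}f_j(y)\,dy\Big\|^2.\end{aligned}$$
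By (5.3) and $f_j\ge b$, for $0<t\le\tau$,
$$n\iint\xi_j^2(x,y)e^{-tm(y)}\,dy\,dx+n^2\Big\|\int\xi_j(\cdot,y)e^{-tm(y)}f_j(y)\,dy\Big\|^2\le CG_j(t).\tag{5.5}$$
Since $\xi_0(x,y)-\xi_1(x,y)=m(y)\{f_1(x)-f_0(x)\}$ and $\|f_1-f_0\|>0$, it follows that
$$n\int_0^1m^2e^{-tm}\le C\{G_0(t)+G_1(t)\}.\tag{5.6}$$

*The linear operator.* Define
$$H_x(y)=n\tau e^{-\tau m(y)}K_x(y),\qquad\mu=n\tau me^{-\tau m},\qquad\lambda_j=\int_0^1\mu f_j.$$
Multiply (5.6) by $t$ and integrate over $(0,\tau)$. We have
$$\int_0^\tau tm^2e^{-tm}\,dt=1-e^{-\tau m}-\tau me^{-\tau m}.$$
Using $\Phi(\tau)=1$ and (5.4), we obtain $0\le1-\int_0^1\mu\le Cr$. For small $r_0$, this gives $\lambda_j\in[b/2,B]$.

Next,
$$Hf_j-\lambda_jf_j=n\tau\int\xi_j(\cdot,y)e^{-\tau m(y)}f_j(y)\,dy,$$
so (5.4) and (5.5) give the first bound in (3.2). Finally, $K_x^2(y)\le2\xi_0^2(x,y)+2B^2m^2(y)$. By (5.4)–(5.6),
$$\iint H_x^2(y)\,dy\,dx\le n^2\tau^2\iint K_x^2(y)e^{-\tau m(y)}\,dy\,dx\le Cn\tau^2\{G_0(\tau)+G_1(\tau)\}\le Cnr.\qquad\square$$

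PROOF OF THEOREM 3.8. (i) Proposition 3.3 gives $\widetilde{\mathcal R}_n(\mathcal F)\asymp n^{-4/5}$. Theorems 3.6 and 3.7(i) give $cn^{-6/7}\le\widehat{\mathcal R}_n(\mathcal F)\le Cn^{-4/5}$, and $6/7-4/5=2/35$. A convex class also contains $f_3$, so the second bound of Theorem 3.6 applies to it.

(ii) The unnormalized rate follows from Proposition 3.3 and $\mathcal E\subseteq\mathcal E_\delta\subseteq\mathcal E_1$. The normalized upper bound follows from Theorem 3.7(ii) with
$$h=\min\{n^{-1/7},(n\delta^2)^{-1/5}\},$$
where the second entry is infinite if $\delta=0$. Theorem 3.6 gives the lower bound $cn^{-6/7}$. If $n\delta^2<1$, then $\delta^{2/5}n^{-4/5}<1/n$, and nothing more is needed. It remains to show that
$$\mathcal R_n(\mathcal E_\delta)\ge c\,\delta^{2/5}n^{-4/5}\quad\text{when }n\delta^2\ge1.\tag{5.7}$$

We use the standard hypercube construction. Let $b=\min f_0\le1$. Choose a nonzero smooth $\varphi$, compactly supported in $(0,1)$, with $\int\varphi=0$ and $\|\varphi\|_{C^2}\le b/2$. For $N=\lceil(n\delta^2)^{1/5}\rceil$, the functions
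$$f_\omega(x)=f_0(x)+\delta N^{-2}\sum_{k=0}^{N-1}\omega_k\varphi(Nx-k),\qquad\omega\in\{0,1\}^N,$$
belong to $\mathcal E_\delta$ and are at least $b/2$. Neighbouring vertices have $\chi^2$-divergence at most $2\delta^2N^{-5}\|\varphi\|^2/b\le1/n$. Their $n$-sample laws therefore have Kullback–Leibler divergence at most one.

Under this condition, Assouad's lemma [14, Theorem 2.12] states that every estimator of $\omega$ has maximal expected Hamming error at least $cN$. Given a density estimate, estimate $\omega_k$ by the nearer of the two candidates in $L^2$ on the $k$th cell. Each wrong coordinate costs at least $\delta^2N^{-5}\|\varphi\|^2/4$ in squared error. Hence $\mathcal R_n(\mathcal E_\delta)\ge c\delta^2N^{-4}$, which proves (5.7).

(iii) If $\liminf_nn^{1/7}\delta_n>0$, the conclusion follows from (ii) and (5.7). For the converse, use the orthogonal projection estimator onto piecewise cubic polynomials on $N$ equal cells. Uniformly over $\mathcal E_\delta$, its squared bias is at most $C(\delta^2N^{-4}+N^{-8})$ by Taylor's formula, and its integrated variance is at most $CN/n$. Taking $N=\lceil\max\{(n\delta^2)^{1/5},n^{1/9}\}\rceil$ gives
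$$\mathcal R_n(\mathcal E_\delta)\le C(\delta^{2/5}n^{-4/5}+n^{-8/9}).$$
Along a subsequence with $n^{1/7}\delta_n\to0$, this is $o(n^{-6/7})$, whereas $\widehat{\mathcal R}_n(\mathcal E_{\delta_n})\ge cn^{-6/7}$. $\square$

## REFERENCES

[1] BERTIN, K., GENEST, C., KLUTCHNIKOFF, N. and OUIMET, F. (2023). Minimax properties of Dirichlet kernel density estimators. *Journal of Multivariate Analysis* **195** 105158.

[2] BERTIN, K. and KLUTCHNIKOFF, N. (2011). Minimax properties of beta kernel estimators. *Journal of Statistical Planning and Inference* **141** 2287–2297.

[3] CHEN, S. X. (1999). Beta kernel estimators for density functions. *Computational Statistics and Data Analysis* **31** 131–145.

[4] CHEN, S. X. (2000). Probability density function estimation using gamma kernels. *Annals of the Institute of Statistical Mathematics* **52** 471–480.

[5] COLLATZ, L. (1942). Einschließungssatz für die charakteristischen Zahlen von Matrizen. *Mathematische Zeitschrift* **48** 221–226.

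[6] CRESSIE, N., DAVIS, A. S., FOLKS, J. L. and POLICELLO, G. E. (1981). The moment-generating function and negative integer moments. *The American Statistician* **35** 148–150.

[7] ESSTAFA, Y., KOKONENDJI, C. C. and NGÔ, T.-B.-T. (2023). New developments on (non-)normalized continuous associated-kernel density estimators. Preprint, hal-04112846.

[8] ESSTAFA, Y., KOKONENDJI, C. C. and SOMÉ, S. M. (2023). Asymptotic properties of the normalised discrete associated-kernel estimator for probability mass function. *Journal of Nonparametric Statistics* **35** 355–372.

[9] GLAD, I. K., HJORT, N. L. and USHAKOV, N. G. (2003). Correction of density estimators that are not densities. *Scandinavian Journal of Statistics* **30** 415–427.

[10] HJORT, N. L. and GLAD, I. K. (1995). Nonparametric density estimation with a parametric start. *Annals of Statistics* **23** 882–904.

[11] JONES, M. C., SIGNORINI, D. F. and HJORT, N. L. (1999). On multiplicative bias correction in kernel density estimation. *Sankhyā A* **61** 422–430. Also arXiv:2605.30071.

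[12] KOROVKIN, P. P. (1960). *Linear Operators and Approximation Theory*. Hindustan Publishing Corporation, Delhi.

[13] OUIMET, F. (2026). Minimax properties of gamma kernel density estimators under $L^p$ loss and $\beta$-Hölder smoothness of the target. Preprint, arXiv:2602.10103.

[14] TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.
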